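\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Np}{N_{\mathrm p}}
\newcommand{\Cadm}{\Ccal_{\mathrm{adm}}}
\newcommand{\Padm}{\Pcal_{\mathrm{adm}}}
\newcommand{\fcom}{f_{\mathrm{com}}}

\begin{document}

\title{\LARGE \bf A Short Proof of Feasibility and Practical Stability\\
for Tube-Based MPC with Adaptive Clustering}
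\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of
van Dijk, Heemels and Chanfreut Palacio for tube-based model predictive
control (MPC) with online clustering. The setting is a network of linear
agents with compact constraints, an invariant tube and terminal ingredients
for each admissible cluster, and a feasible initial partition. We combine the
partition and the nominal predictions into one decision variable. One shift
lemma and one chain of two inequalities then give recursive feasibility,
constraint satisfaction, and the original ultimate bound, which is the largest
tube radius. The Lyapunov function is that of the original work; the
simplification lies in the argument around it. The accompanying performance
bound is obtained from the triangle inequality, and the second ultimate bound
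of that work is shown never to improve on the first. A two-agent example
attains the first bound exactly.
\end{abstract}

\section{Introduction}

In model predictive control (MPC) of a network, the designer must decide which
agents optimize together. Joint optimization accounts for their coupling, at a
price in communication and computation~\cite{negenborn2014}. Coalitional
control makes this decision online, by regrouping the agents into clusters as
the state evolves~\cite{maestre2014,fele2017}.

Each regrouping changes the controller, so feasibility and stability need
proof. Available tools include dwell times~\cite{baldivieso2021}, predicted
topology transitions~\cite{masero2021}, and, for switching among predictive
controllers in general, multiple Lyapunov functions~\cite{niepotter2025}. For
unconstrained linear feedback, Maestre et al.~\cite{maestre2014} select the
topology that minimizes a cost bound plus a link cost, and show that this
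index decreases; see also~\cite{chanfreut2021}.

Van Dijk, Heemels and Chanfreut Palacio~\cite{vandijk2026} recently proposed a
constrained scheme in which each cluster runs a tube
controller~\cite{mayne2005}, and the partition minimizes a \emph{mismatch}
between two cost bounds plus a communication penalty. Their main
result~\cite[Thm.~3]{vandijk2026} says that, given tube and terminal
ingredients and a feasible start, the state approaches the ball whose radius
$r_{\max}$ is the largest tube radius over all admissible partitions. Their
proof is the only one we know of.

In this paper, we shorten that proof by working with a single object, a
\emph{plan}, which consists of a partition and a feasible nominal prediction
for each of its clusters. The algorithm replaces the shifted plan by one that
scores no worse. This fact gives feasibility and convergence together, whether
or not the partition changes.

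The underlying ideas are known. The shift is the classical one of
MPC~\cite{mayne2000,mayne2005}. That it suffices to do no worse than the shift
is the principle of suboptimal MPC~\cite{scokaert1999}, which also accommodates
discrete decisions~\cite{rawlings2017}. Our score is the function $\mathcal G$
of~\cite{vandijk2026}, regarded as a function of the plan, and the cancellation
of the lower cost bound from the selection rule is also observed there.

Under the tube, terminal, and initial feasibility conditions in
Assumptions~\ref{ass:tube} and~\ref{ass:initial}, which those
of~\cite{vandijk2026} imply, we provide:
\begin{enumerate}
\item one short argument for both recursive feasibility and practical
stability~\cite[Thms.~2 and~3]{vandijk2026}, with the same radius $r_{\max}$;
\item a proof of the performance bound~\cite[Thm.~1]{vandijk2026} by the
triangle inequality, with no auxiliary parameter to optimize; and
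\item a one-line proof of the further ultimate
bound~\cite[Cor.~1]{vandijk2026}, which shows that it always equals $r_{\max}$.
\end{enumerate}
No result of~\cite{vandijk2026}, or of any other reference, is used in the
proofs. A two-agent example shows that $r_{\max}$ can be attained.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:tube} recalls the
tube controller and the mismatch, and proves the shift lemma.
Section~\ref{sec:algorithm} contains the algorithm, its guarantees, and a
comparison of the proofs. The example is in Section~\ref{sec:example}, and
Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\col$ for stacking, and
$\lambda_{\min}$ for the least eigenvalue. For sets,
$\mathcal A\oplus\mathcal B=\{a+b:a\in\mathcal A,\,b\in\mathcal B\}$ and
$\mathcal A\ominus\mathcal B=\{a:\{a\}\oplus\mathcal B\subseteq\mathcal A\}$.
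An empty Minkowski sum is $\{0\}$. Closed-loop time is $k$, prediction time is
$t$, and the horizon is $\Np\geq1$.

\section{Problem Formulation}\label{sec:problem}

The model and the controller are those of~\cite{vandijk2026}. We restate
everything that the proofs need.

\subsection{Dynamics}

The agents $i\in\Ncal=\{1,\ldots,N\}$ evolve as
\begin{equation}\label{eq:model}
x_i(k+1)=\sum_{j\in\Ncal}\bigl(A_{ij}x_j(k)+B_{ij}u_j(k)\bigr).
\end{equation}
Their states and inputs must lie in compact polytopes $\Xcal_i$ and $\Ucal_i$,
whose products over $\Ncal$ are $\Xcal$ and $\Ucal$. The stage costs are
$\ell_i(x_i,u_i)=x_i^\top Q_ix_i+u_i^\top R_iu_i$ with $Q_i,R_i\succ0$, and
we put $q_{\min}:=\min_i\lambda_{\min}(Q_i)>0$.

An \emph{admissible trajectory from $x$} is a sequence
$(\mathbf x,\mathbf u)=(x_t,u_t)_{t=0}^{\Np-1}$ in $\Xcal\times\Ucal$ that
obeys~\eqref{eq:model} and has $x_0=x$. Its cost is
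\[
J(\mathbf x,\mathbf u):=\sum_{t=0}^{\Np-1}\sum_{i\in\Ncal}
\ell_i(x_{i,t},u_{i,t}).
\]

\subsection{Multi-Cluster Network}

Fix a family $\Cadm$ of nonempty subsets of $\Ncal$, the admissible clusters.
Let $\Padm$ be the finite set of partitions of $\Ncal$ into admissible
clusters. For a cluster $\Ccal$, the vectors $x_\Ccal,u_\Ccal$ stack the
variables of its agents, $\Xcal_\Ccal,\Ucal_\Ccal$ are the corresponding
product sets, and $\ell_\Ccal:=\sum_{i\in\Ccal}\ell_i$.

With $A_\Ccal:=[A_{ij}]_{i,j\in\Ccal}$,
$A_{\Ccal j}:=\col_{i\in\Ccal}(A_{ij})$, and likewise for $B$, the successor
state is
\[
x_\Ccal^+=A_\Ccal x_\Ccal+B_\Ccal u_\Ccal+w_\Ccal,
\]
where $w_\Ccal=\sum_{j\notin\Ccal}(A_{\Ccal j}x_j+B_{\Ccal j}u_j)$. If
$(x,u)\in\Xcal\times\Ucal$, then
\begin{equation}\label{eq:W}
w_\Ccal\in\Wcal_\Ccal:=\bigoplus_{j\notin\Ccal}
\bigl(A_{\Ccal j}\Xcal_j\oplus B_{\Ccal j}\Ucal_j\bigr).
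\end{equation}

\section{Tube-Based MPC \& The Mismatch Function}\label{sec:tube}

\subsection{Cluster-Level Tube-Based MPC}

Each $\Ccal\in\Cadm$ is equipped with gains $K_\Ccal$ and
$K_{\mathrm f,\Ccal}$, a tube $\Ecal_\Ccal$, a terminal set
$\Zcal_{\mathrm f,\Ccal}$, and a terminal cost
$V_{\mathrm f,\Ccal}(z)=z^\top P_\Ccal z$ with $P_\Ccal\succ0$. The tightened
constraint sets are
\begin{equation}\label{eq:tight}
\overline\Xcal_\Ccal:=\Xcal_\Ccal\ominus\Ecal_\Ccal,\qquad
\overline\Ucal_\Ccal:=\Ucal_\Ccal\ominus K_\Ccal\Ecal_\Ccal.
\end{equation}

\begin{assumption}\label{ass:tube}
For every $\Ccal\in\Cadm$, the sets $\Ecal_\Ccal$ and
$\Zcal_{\mathrm f,\Ccal}$ are nonempty and compact, and
\begin{equation}\label{eq:rpi}
(A_\Ccal+B_\Ccal K_\Ccal)\Ecal_\Ccal\oplus\Wcal_\Ccal\subseteq\Ecal_\Ccal.
\end{equation}
Moreover, if $z\in\Zcal_{\mathrm f,\Ccal}$, $v=K_{\mathrm f,\Ccal}z$ and
$z^+=A_\Ccal z+B_\Ccal v$, then
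\begin{gather}
(z,v)\in\overline\Xcal_\Ccal\times\overline\Ucal_\Ccal,\qquad
z^+\in\Zcal_{\mathrm f,\Ccal},\label{eq:termset}\\
\ell_\Ccal(z,v)+V_{\mathrm f,\Ccal}(z^+)\leq V_{\mathrm f,\Ccal}(z).
\label{eq:termcost}
\end{gather}
\end{assumption}

These conditions are contained in~\cite[Assumption~1]{vandijk2026}. A pair
$(\mathbf z,\mathbf v)=(z_0,\ldots,z_{\Np};v_0,\ldots,v_{\Np-1})$ is
\emph{feasible at $x_\Ccal$} if, for $0\leq t<\Np$,
\begin{equation}\label{eq:feasible}
\begin{gathered}
x_\Ccal-z_0\in\Ecal_\Ccal,\qquad z_{t+1}=A_\Ccal z_t+B_\Ccal v_t,\\
(z_t,v_t)\in\overline\Xcal_\Ccal\times\overline\Ucal_\Ccal,\qquad
z_{\Np}\in\Zcal_{\mathrm f,\Ccal}.
\end{gathered}
\end{equation}
The MPC problem of cluster $\Ccal$ is to minimize
\begin{equation}\label{eq:Phi}
\Phi_\Ccal:=\sum_{t=0}^{\Np-1}\ell_\Ccal(z_t,v_t)+V_{\mathrm f,\Ccal}(z_{\Np})
\end{equation}
over the feasible pairs. These form a compact set, so a minimizer exists
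whenever the problem is feasible.

\subsection{Plans and Their Shifts}

\begin{definition}
A \emph{plan} $\pi$ at the state $x$ is a partition $\Pcal\in\Padm$ together
with a pair $(\mathbf z_\Ccal,\mathbf v_\Ccal)$ feasible at $x_\Ccal$ for each
$\Ccal\in\Pcal$. The cost~\eqref{eq:Phi} of this pair is denoted by
$\Phi_\Ccal(\pi)$. The \emph{input} $u$ of $\pi$ is given by
\[
u_\Ccal=v_{\Ccal,0}+K_\Ccal(x_\Ccal-z_{\Ccal,0}),\qquad\Ccal\in\Pcal.
\]
The \emph{shift} $\pi^+$ has the same partition. In each pair, it deletes
$(z_0,v_0)$ and appends $v_{\Np}:=K_{\mathrm f,\Ccal}z_{\Np}$ and
$z_{\Np+1}:=A_\Ccal z_{\Np}+B_\Ccal v_{\Np}$.
\end{definition}

Our only lemma is the usual tube-MPC step~\cite{mayne2005}, taken by all
clusters at once.

\begin{lemma}\label{lem:shift}
Let Assumption~\ref{ass:tube} hold, let $\pi$ be a plan at $x$ with input $u$,
and let $x^+$ be the resulting successor state. Then
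$(x,u)\in\Xcal\times\Ucal$, the shift $\pi^+$ is a plan at $x^+$, and each
cluster of $\pi$ satisfies
\begin{equation}\label{eq:drop}
\Phi_\Ccal(\pi^+)\leq\Phi_\Ccal(\pi)-q_{\min}\|z_{\Ccal,0}\|^2.
\end{equation}
\end{lemma}

\begin{proof}
In every cluster $e_\Ccal:=x_\Ccal-z_{\Ccal,0}$ lies in $\Ecal_\Ccal$,
so~\eqref{eq:tight} gives $(x,u)\in\Xcal\times\Ucal$. Hence~\eqref{eq:W}
applies, and by~\eqref{eq:rpi},
\[
x_\Ccal^+-z_{\Ccal,1}=(A_\Ccal+B_\Ccal K_\Ccal)e_\Ccal+w_\Ccal\in\Ecal_\Ccal.
\]
The other conditions in~\eqref{eq:feasible} carry over for the retained
entries and hold by~\eqref{eq:termset} for the appended ones. Appending does
not increase the cost, by~\eqref{eq:termcost}, and deleting removes
$\ell_\Ccal(z_{\Ccal,0},v_{\Ccal,0})\geq q_{\min}\|z_{\Ccal,0}\|^2$.
\end{proof}

By Lemma~\ref{lem:shift}, applying the inputs of $\pi,\pi^+,\pi^{++},\ldots$
for $\Np$ steps produces an admissible trajectory from $x$. We call it the
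\emph{real prediction} of $\pi$. It has the form
\begin{equation}\label{eq:real}
(x_{\Ccal,t},u_{\Ccal,t})
=(z_{\Ccal,t},v_{\Ccal,t})+(e_{\Ccal,t},K_\Ccal e_{\Ccal,t})
\end{equation}
with $e_{\Ccal,t}\in\Ecal_\Ccal$.

\subsection{The Cluster Mismatch Function}

Let $J_i^{\min}(x_i)$ be the least value of
$\sum_{t=0}^{\Np-1}\ell_i(\xi_t,\nu_t)$ subject to $\xi_0=x_i$ and, for
$0\leq t<\Np$,
\begin{gather*}
\xi_{t+1}=A_{ii}\xi_t+B_{ii}\nu_t+\omega_t,\\
(\xi_t,\nu_t,\omega_t)\in\Xcal_i\times\Ucal_i\times\Wcal_{\{i\}}.
\end{gather*}
By~\eqref{eq:W}, the $i$th component of any admissible trajectory
$(\mathbf x,\mathbf u)$ from $x$ meets these constraints. Therefore
\begin{equation}\label{eq:L}
0\leq L(x):=\sum_{i\in\Ncal}J_i^{\min}(x_i)\leq J(\mathbf x,\mathbf u).
\end{equation}
Taking a real prediction shows that $L(x)$ is finite whenever there is a plan
at $x$.

Put $\Gamma_\Ccal:=\Np\max_{e\in\Ecal_\Ccal}\ell_\Ccal(e,K_\Ccal e)$. The
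\emph{mismatch} of a pair that is feasible at $x_\Ccal$ and has cost
$\Phi_\Ccal$ is
\begin{equation}\label{eq:delta}
\delta_\Ccal:=\bigl(\sqrt{\Phi_\Ccal}+\sqrt{\Gamma_\Ccal}\bigr)^2
-\sum_{i\in\Ccal}J_i^{\min}(x_i).
\end{equation}
The first term is the quantity $\bar J_\Ccal$ of~\cite[Eq.~(62)]{vandijk2026}.

\section{Dynamic Clustering Algorithm}\label{sec:algorithm}

\subsection{Switching Criterion}

At a state $x$, each admissible cluster may offer a feasible pair, its
\emph{candidate}. Its value is $V_\Ccal:=\delta_\Ccal+\fcom(\Ccal)$, where the
real number $\fcom(\Ccal)$ is a fixed communication penalty. A cluster without
a candidate has $V_\Ccal:=\infty$. Algorithm~\ref{alg:main} selects a partition
of least total value.

\begin{algorithm}[t]
\caption{Dynamic clustering~\cite{vandijk2026}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start from $x(0)$ and $\Pcal(0)\in\Padm$.
\FOR{$k=0,1,2,\ldots$}
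\STATE Solve the MPC problem of each $\Ccal\in\Pcal(k)$ at $x_\Ccal(k)$. Call
the resulting plan $\pi_k$.
\STATE Apply the input of $\pi_k$ and measure $x(k+1)$.
\STATE Each $\Ccal\in\Pcal(k)$ offers its pair in $\pi_k^+$. Every other
$\Ccal\in\Cadm$ offers any pair feasible at $x_\Ccal(k+1)$, or none.
\STATE Let $\Pcal(k+1)$ be any minimizer of $\sum_{\Ccal\in\Pcal}V_\Ccal$ over
$\Pcal\in\Padm$, with values taken at $x(k+1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\pi$ be a plan at $x$ with partition $\Pcal$. Expanding the square
in~\eqref{eq:delta}, the total value of its pairs is $S(\pi)-L(x)$, where
\begin{equation}\label{eq:score}
S(\pi):=\sum_{\Ccal\in\Pcal}\Phi_\Ccal(\pi)
+\sum_{\Ccal\in\Pcal}g_\Ccal\bigl(\Phi_\Ccal(\pi)\bigr)
\end{equation}
and $g_\Ccal(s):=2\sqrt{\Gamma_\Ccal s}+\Gamma_\Ccal+\fcom(\Ccal)$. We call
$S(\pi)$ the \emph{score}. Since $L(x)$ is finite and common to all plans at
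$x$, the selection minimizes the score among the plans on offer. Each
$g_\Ccal$ is nondecreasing, and $S$ is bounded below by
$\min_{\Pcal\in\Padm}\sum_{\Ccal\in\Pcal}\fcom(\Ccal)$.

\begin{remark}
The listing in~\cite{vandijk2026} gives the index $k$ to the state measured
after actuation. We write $x(k+1)$, because both the selection rule and the
proofs there determine $\Pcal(k+1)$ from this state. Those proofs also perform
a selection at $k=0$. Their initial plan has finite value, so this only
changes the feasible partition from which the loop starts.
\end{remark}

\subsection{Theoretical Guarantees}

\subsubsection{Predicted performance}
We begin with the performance bound. It is not needed for stability.

\begin{theorem}\label{thm:performance}
Let Assumption~\ref{ass:tube} hold. Let $\pi$ be a plan at $x$, with partition
$\Pcal$, whose pairs are minimizers, and let $(\mathbf x,\mathbf u)$ be its
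real prediction. For $\Ccal\in\Pcal$, let $\delta_\Ccal$ be the mismatch of any
pair feasible at $x_\Ccal$. Then every admissible trajectory
$(\mathbf x',\mathbf u')$ from $x$ satisfies
\[
J(\mathbf x,\mathbf u)\leq J(\mathbf x',\mathbf u')
+\sum_{\Ccal\in\Pcal}\delta_\Ccal.
\]
\end{theorem}

\begin{proof}
The square root of $\sum_{t<\Np}\ell_\Ccal$ is a norm on state--input
sequences. The triangle inequality in~\eqref{eq:real} gives
\[
\sum_{t=0}^{\Np-1}\ell_\Ccal(x_{\Ccal,t},u_{\Ccal,t})
\leq\bigl(\sqrt{\Phi_\Ccal(\pi)}+\sqrt{\Gamma_\Ccal}\bigr)^2.
\]
No feasible pair costs less than $\Phi_\Ccal(\pi)$, so summing over $\Pcal$
yields $J(\mathbf x,\mathbf u)\leq L(x)+\sum_{\Ccal\in\Pcal}\delta_\Ccal$. Now
apply~\eqref{eq:L} to $(\mathbf x',\mathbf u')$.
\end{proof}

With $\pi=\pi_k$, and with the prediction of centralized MPC as
$(\mathbf x',\mathbf u')$, this is~\cite[Thm.~1]{vandijk2026}.

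\subsubsection{Recursive feasibility and practical stability}
As in~\cite{vandijk2026}, \emph{practical asymptotic stability} means that
$\limsup_k\|x(k)\|$ has a bound common to all feasible closed-loop
trajectories. The bound to be proved is
\[
r_{\max}:=\max\Bigl\{\|e\|:\ \Pcal\in\Padm,\
e\in\textstyle\prod_{\Ccal\in\Pcal}\Ecal_\Ccal\Bigr\}.
\]

\begin{assumption}\label{ass:initial}
The MPC problem of each $\Ccal\in\Pcal(0)$ is feasible at $x_\Ccal(0)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:tube} and~\ref{ass:initial} hold. In every run of
Algorithm~\ref{alg:main} and for every $k\geq0$, the MPC problems of
$\Pcal(k)$ are feasible, the selection has a minimizer of finite value, and
$(x(k),u(k))\in\Xcal\times\Ucal$. Moreover,
\[
\limsup_{k\to\infty}\|x(k)\|\leq r_{\max}.
\]
\end{theorem}

\begin{proof}
Suppose that the plan $\pi_k$ exists, as it does for $k=0$, and let $z(k)$
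collect its initial nominal states $z_{\Ccal,0}$ in the order of the agents. By
Lemma~\ref{lem:shift}, the constraints hold at time $k$ and $\pi_k^+$ is a plan
at $x(k+1)$. This plan is on offer, so the selection returns a plan of finite
value and no larger score. Solving the MPC problems of the selected plan
increases no $\Phi_\Ccal$, and hence does not increase the score. Thus
$\pi_{k+1}$ exists, and
\begin{equation}\label{eq:descent}
S(\pi_{k+1})\leq S(\pi_k^+)\leq S(\pi_k)-q_{\min}\|z(k)\|^2.
\end{equation}
The second inequality holds because, by~\eqref{eq:drop}, the shift lowers the
first sum in~\eqref{eq:score} by at least $q_{\min}\|z(k)\|^2$ and does not
raise the second. As $S$ is bounded below, \eqref{eq:descent} forces
$z(k)\to0$. Finally, $\|x(k)-z(k)\|\leq r_{\max}$ by the first condition
in~\eqref{eq:feasible}.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Thms.~2 and~3]{vandijk2026}.

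\begin{remark}\label{rem:suboptimal}
Optimality enters only through the first inequality in~\eqref{eq:descent}. As
in suboptimal MPC~\cite{scokaert1999}, constraint satisfaction and the ultimate
bound therefore hold for any rule that picks a plan $\pi_{k+1}$ at $x(k+1)$
with $S(\pi_{k+1})\leq S(\pi_k^+)$. For instance, one may compare the current
partition with only a few others.
\end{remark}

In~\cite[Cor.~1]{vandijk2026}, the ultimate bound is replaced by the minimum of
$r_{\max}$ and $\sqrt{\Gamma_{\max}/q_{\min}}$, where
$\Gamma_{\max}:=\max_{\Pcal\in\Padm}\sum_{\Ccal\in\Pcal}\Gamma_\Ccal$. This
needs no further analysis of the closed loop.

\begin{corollary}\label{cor:radius}
Under Assumption~\ref{ass:tube},
$r_{\max}^2\leq\Gamma_{\max}/(\Np q_{\min})$. If Assumption~\ref{ass:initial}
holds as well, every run of Algorithm~\ref{alg:main} thus satisfies
\[
\limsup_{k\to\infty}\|x(k)\|\leq r_{\max}
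=\min\Bigl\{r_{\max},\sqrt{\Gamma_{\max}/q_{\min}}\Bigr\}.
\]
\end{corollary}

\begin{proof}
For $\Pcal\in\Padm$ and $e\in\prod_{\Ccal\in\Pcal}\Ecal_\Ccal$,
\[
\Np q_{\min}\|e\|^2
\leq\Np\sum_{\Ccal\in\Pcal}\ell_\Ccal(e_\Ccal,K_\Ccal e_\Ccal)
\leq\Gamma_{\max}.\qedhere
\]
\end{proof}

\subsection{Comparison with the Original Proof}

Both stability proofs use the shift and the descent of the same function. The
savings are in three places.

First, \cite{vandijk2026} proves feasibility by a separate induction. Its
stability proof then follows three nominal sequences per cluster (candidate,
minimizer and shift), and transfers a decrease estimate from $\Phi_\Ccal$ to
$\bar J_\Ccal$, then to the old partition, and then to the new one. Here the
score is defined on all plans and read at the plan that is applied. The
candidates drop out of the estimate, and the transfers reduce
to~\eqref{eq:descent}, which is also the induction step for feasibility.

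Second, the upper cost bound is derived
in~\cite[Eqs.~(43)--(63)]{vandijk2026} by expanding the cost, applying Young's
inequality with a parameter, and optimizing that parameter.
Theorem~\ref{thm:performance} gets the same expression from one triangle
inequality.

Third, the proof of~\cite[Cor.~1]{vandijk2026} shows that the terminal
controller is eventually feasible, deduces that the optimal costs vanish, and
then applies the upper cost bound. Corollary~\ref{cor:radius} needs none of
these steps, nor that the origin be interior to the terminal sets.

When $\Padm=\{\{\Ncal\}\}$ and $\Ecal_\Ncal=\{0\}$, Theorem~\ref{thm:main} is
the convergence theorem for nominal linear MPC~\cite{mayne2000}. To the usual
proof of that special case, we have added only the tube step in
Lemma~\ref{lem:shift} and the rewriting of the total value as a score.

\section{Analytical Example}\label{sec:example}

We show that equality can occur in Theorem~\ref{thm:main}. Take two scalar
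agents with $x_1^+=x_2^+=u_1+u_2$, and let $\Xcal_i=[-3,3]$, $\Ucal_i=[-1,1]$,
$Q_i=R_i=1$ and $\Np=1$. All three clusters are admissible, with
$K_{\mathrm f,\Ccal}=0$ and $P_\Ccal=I$.

For a singleton, $\Wcal_\Ccal=[-1,1]$. Choose $K_\Ccal=-1/2$,
$\Ecal_\Ccal=[-2,2]$, $\Zcal_{\mathrm f,\Ccal}=[-1,1]$ and $\fcom(\Ccal)=0$.
Then $\overline\Xcal_\Ccal=[-1,1]$, $\overline\Ucal_\Ccal=\{0\}$ and
$\Gamma_\Ccal=5$. For $\Ccal=\{1,2\}$, choose $K_\Ccal=0$, $\Ecal_\Ccal=\{0\}$,
$\Zcal_{\mathrm f,\Ccal}=\Xcal$ and $\fcom(\Ccal)=3$. These data satisfy
Assumption~\ref{ass:tube}. They also
satisfy~\cite[Assumption~1]{vandijk2026}, which allows a tightened input set
to be $\{0\}$. We have $r_{\max}=\sqrt8$ and
$\sqrt{\Gamma_{\max}/q_{\min}}=\sqrt{10}$.

Start with singletons at $x(0)=(2,2)$. At $x=\pm(2,2)$, the zero pair is the
unique minimizer for each singleton, so $u=-x/2$ and $x^+=-x$. The shifted plan
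has score $10$. Every centralized plan at $x^+$ has $z_0=x^+$, and hence score
at least $8+3=11$. The agents therefore never merge, and
\[
x(k)=(-1)^k(2,2),\qquad\|x(k)\|=r_{\max}
\]
for all $k\geq0$.

\section{Conclusion}\label{sec:conclusion}

Given tube and terminal ingredients and a feasible initial partition, the
feasibility and practical stability of the clustering algorithm
of~\cite{vandijk2026} follow from a single comparison with the shifted plan.
The performance bound is a triangle inequality, and the second ultimate bound
follows from the first.

The example shows that these assumptions do not imply convergence to the
origin, but it relies on a tube feedback that uses the whole input range. It
would be useful to know what can be gained under switching when all tightened
sets contain the origin in their interiors. Another question is how much
performance is lost by the restricted searches that
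Remark~\ref{rem:suboptimal} permits.

\end{document}
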